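\documentclass{iopart}
\usepackage{iopams}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ophi}{\overline{\phi}}
\newcommand{\tm}{\widetilde{m}}
\newcommand{\hm}{\widehat{m}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}
\letter{The exact threshold for memory in the batch minority game with market impact}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the two-strategy batch minority game with market-impact correction $\eta>0$, with its original $\pm1$ strategies and deterministic updates. Heimel and De Martino predicted that memory sets in on the line where the persistent autocorrelation reaches $0.772$. We prove that this line is the exact threshold, in the following sense and with probability tending to one for many agents. Below it the energy need not be convex, yet from every initial condition the time-averaged play approaches the same state, which has the predicted law. Above it no state has the predicted law, and there are macroscopically distinct near-ground states. Suitable initial conditions are then remembered for arbitrarily large multiples of the time set by their size, and for ever in a suitable, arbitrarily weak static field. These initial conditions and fields depend on the strategies. The line itself and the question of aging are left open.
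\end{abstract}

In the minority game \cite{cz} many traders repeatedly choose between buying and selling, and gain by being on the less crowded side. Marsili, Challet and Zecchina \cite{mcz} let each trader discount the effect of his own bid, with a weight $\eta$. The stationary states are then governed by a disordered energy that can fail to be convex, and replica calculations point to replica-symmetry breaking \cite{dm}. Heimel and De Martino \cite{hd} approached this transition from the dynamics of the batch game \cite{hc}. They solved for the stationary state assuming time-translation invariance, finite integrated response and weak long-term memory. A first-order expansion indicated that the last assumption fails on a memory-onset (MO) line, which they identified with the de Almeida--Thouless line. A similar transition was later found in a dilute game \cite{galla}. These calculations are not rigorous. They are also local: they do not exclude distant stationary states that could trap the dynamics before the line is reached.

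In this Letter we prove that there are no such states below the MO line, and that memory appears immediately above it. We know of no earlier proof of either statement. The closest rigorous results concern other models with Gaussian disorder. Vilucchio \textit{et al} \cite{vil} obtain the replica-symmetric value of the global minimum in non-convex regression under a replicon condition; this does not control other stationary points. The Kac--Rice method does control them \cite{fl,fmm}, and Huang and Sellke \cite{hs} used it to find the sharp threshold for approximate critical points of spherical spin glasses. For smooth regression losses, Montanari and Saeed \cite{ms} characterize all local minima when there are sufficiently many samples, and conjecture the sharp threshold. Here the state space has corners, the disorder is binary and the dynamics is discontinuous, and we reach the threshold from both sides.

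We first fix the notation. There are $N$ agents and $P=\lfloor\alpha N\rfloor$ information patterns. Agent $i$ holds two strategies, whose entries $a^\mu_{i1},a^\mu_{i2}$ are independent uniform signs. Put
\[
A_{\mu i}=\frac{a^\mu_{i1}-a^\mu_{i2}}{\sqrt{2N}},\qquad
b_\mu=\sum_i\frac{a^\mu_{i1}+a^\mu_{i2}}{\sqrt{2N}},\qquad k=\eta\alpha>0 .
\]
For vectors of any length, $|u|$ is the Euclidean norm, $\ip uv=u\cdot v/N$, $\|u\|^2=\ip uu$ and $\|u\|_1=\sum_i|u_i|/N$. A \emph{state} is a point $m\in[-1,1]^N$. Its rescaled mean bids are $r=r(m)=Am+b$, and its energy and gradient are
\[
H(m)=\frac12\|r\|^2-\frac k2\|m\|^2,\qquad \nabla H(m)=A^Tr-km .
\]
We write $H_k$ when $k$ varies. The batch game of \cite{hd}, in an external field $\theta$, is
\begin{equation}\label{batch}
y(t+1)=y(t)-\nabla H(s(t))+\theta(t),\qquad s_i(t)={\rm sgn}\,y_i(t),
\end{equation}
with ties broken arbitrarily. The time-averaged play is $m(t)=t^{-1}\sum_{t'<t}s(t')$. Since $\nabla H$ is affine,
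\begin{equation}\label{int}
y(t)=y(0)+\sum_{t'<t}\theta(t')-t\,\nabla H(m(t)).
\end{equation}
A state is \emph{$\delta$-stationary} if
\[
\Gamma(m):=\max_{s\in[-1,1]^N}\ip{\nabla H(m)}{m-s}\le\delta .
\]
The set of states with $H\le\min H+\delta$ is called $G_\delta$.

The abbreviation whp means with probability tending to one as $N\to\infty$, all other parameters being fixed. Constants $C$ do not depend on $N$. With $B=[\,b/\sqrt N,A\,]$ and $\tm=(\sqrt N,m)$ we have $r=B\tm$. By the standard bound for sub-Gaussian matrices, $\|B\|_{\rm op}\le C$ except with probability $e^{-N}$, and we work on this event throughout. Moving from $m$ towards the maximizer in $\Gamma$ then shows that $\Gamma(m)^2\le C[H(m)-\min H]$.

We turn to the prediction of \cite{hd}. Let $Z$ be a standard Gaussian, $f(x)=\max\{-1,\min\{1,x\}\}$, and
\[
c(\lambda)=\E f(Z/\lambda)^2,\qquad \ophi(\lambda)=\Pr(|Z|<\lambda).
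\]
These are the persistent autocorrelation and the fraction of fickle agents. In terms of $\beta=\alpha/(1+\chi)$, where $\chi$ is the integrated response, the equations of \cite{hd} read
\begin{equation}\label{rs}
\fl R=\frac{\beta^2(1+c)}{\alpha},\qquad \lambda\sqrt R=\beta-k,\qquad
\ophi=\psi(\beta):=\frac{(\beta-k)(\alpha-\beta)}{\beta},
\end{equation}
with $\lambda>0$ and $\beta>k$. The MO condition is $\lambda^2(1+c)=\ophi$. It has a single root $\lambda_c\simeq0.436$ (see the Appendix), at which $c=c_c\simeq0.772$ and $\ophi=\alpha_c\simeq0.3374$. The MO line is then
\begin{equation}\label{mo}
\eta_c=k_c/\alpha,\qquad k_c=(\sqrt\alpha-\sqrt{\alpha_c})_+^2 .
\end{equation}
By contrast, $H$ is convex for large $N$ only up to $k=(\sqrt\alpha-1)_+^2$.

Given a solution of (\ref{rs}), we call a state \emph{$\eps$-regular} if two conditions hold. First, the empirical law of the pairs $(m_i,-\nabla_iH(m))$ is within $\eps$, in the Wasserstein distance $W_1$, of the law of
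\[
\Bigl(f(Z/\lambda),\ \sqrt R\,[Z-\lambda f(Z/\lambda)]\Bigr).
\]
This is the joint law of $m_i(t)$ and $y_i(t)/t$ predicted in \cite{hd}. Second, the empirical law of the $r_\mu$ is within $\eps$ of $\mathcal N(0,R/\alpha)$ in $W_2$. This is the accompanying replica-symmetric law of the bids.

\begin{theorem}
Let $\alpha>\alpha_c$ and $0<\eta<\eta_c$. Then (\ref{rs}) has exactly one solution with $\lambda>\lambda_c$. Let $m^*$ minimize $H$. For every $\eps>0$ there are $\delta,K>0$ such that whp the following hold.

(a) Every $\delta$-stationary state is $\eps$-regular for this solution, and lies within $\eps$ of $m^*$.

(b) For every $T\ge1$, and all initial conditions and fields with $\|y(0)+\sum_{t'<t}\theta(t')\|\le T+t/K$ for all $t$,
\[
\|m(t)-m^*\|\le\eps,\qquad \|y(t)/t+\nabla H(m^*)\|\le\eps\qquad\mbox{for all } t\ge KT .
\]
\end{theorem}

\begin{theorem}
Let $\alpha>0$ and $\eta>\eta_c$. There is $d>0$, which can be taken constant in a neighbourhood of $\eta$, with the following properties.

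(a) For every $\delta>0$, whp $G_\delta$ has diameter at least $6d$.

(b) Let $\theta=0$. For every $K\ge1$ there is $T\ge1$ such that whp there are two initial conditions with $\|y(0)\|\le T$ whose averages satisfy $\|m(t)-m'(t)\|\ge d$ for all $T/d\le t\le KT$.

(c) For every $\eps>0$, whp there are a static field with $\max_i|\theta_i|\le\eps$ and two initial conditions with $\liminf_{t\to\infty}\|m(t)-m'(t)\|\ge d$.

(d) For each solution of (\ref{rs}) there is $\eps>0$ such that whp no state is $\eps$-regular.
\end{theorem}

In Theorem 1(b) the initial conditions and fields may depend on the strategies, and $K$ does not depend on $N$. Theorems 2(b) and 2(c) each rule out its conclusion, so (\ref{mo}) is the exact boundary of this form of ergodicity. Theorem 2(d) applies to every trajectory, however it is started. It accounts for the departure of the simulations in \cite{hd} from the theory beyond $c_c$.

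Theorems 1(a), 2(a) and 2(d) are static, and are proved in the Appendix. The reason why a local stability line controls the whole cube is the following. To any state attach the number $\beta=\sqrt\alpha\,\|r\|/\|\tm\|$. A Kac--Rice estimate shows that stationary states with $\beta>\sqrt{\alpha k}$ must be regular, however many unstable directions they have. Gordon's inequality shows that \emph{all} states have $\beta>\sqrt{\alpha k}$ as long as $k<k_c$. Above the line, a cavity argument shows that a macroscopically unique ground state would satisfy $\lambda^2(1+c)\ge\ophi$, which its norm forbids. We now derive the dynamical statements from the static ones.

\step{Proof of Theorem 1(b).} We use the descent argument for fictitious play in potential games \cite{mon}. Put $e(t)=[y(0)+\sum_{t'<t}\theta(t')]/t$. By (\ref{int}), $s(t)$ maximizes $\ip{e(t)-\nabla H(m(t))}{s}$ over the cube. Since $m(t+1)-m(t)=[s(t)-m(t)]/(t+1)$,
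\[
H(m(t+1))-H(m(t))\le-\frac{\Gamma(m(t))-2\|e(t)\|}{t+1}+\frac{C}{(t+1)^2}.
\]
By part (a) we can choose $\eps_1$ such that $G_{2\eps_1}$ has diameter at most $\eps/C$, and then $\delta$ such that all $\delta$-stationary states lie in $G_{\eps_1}$. For $t\ge\sqrt K\,T$ we have $\|e(t)\|\le2/\sqrt K$. If $K$ is large, the right-hand side is then at most $-\delta/(2t+2)$ outside $G_{\eps_1}$, and at most $\eps_1$ inside. As $H$ is bounded, $m(t)$ enters $G_{\eps_1}$ before time $KT$, and afterwards stays in $G_{2\eps_1}$. The claim for $y(t)/t$ follows from (\ref{int}). \hfill$\square$

\step{Proof of Theorem 2(b).} We give the game a fictitious past. For a state $m^0$, a vector $v$ with $\|v\|=1$, a number $t_0>0$ and an integer $t_1\ge2$, start from $y(0)=t_0v-t_1\nabla H(m^0)$. With $n=t_1+t$ and $\hm_n=[t_1m^0+t\,m(t)]/n$, equation (\ref{int}) becomes
\begin{equation}\label{past}
y(t)=t_0v-n\nabla H(\hm_n).
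\end{equation}
Write $h=H-\min H$ and $p(m)=\ip vm$.

Take $m^\pm\in G_\delta$ at distance at least $6d$, and let $v$ point along $m^+-m^-$. The function $\nu(\tau)=\max_m[p(m)-h(m)/\tau]$ is non-decreasing, with values in $[-1,1]$. So for any integer $j$ there is $\tau\in\{2^{-1},\dots,2^{-j}\}$ with $\nu(2\tau)-\nu(\tau)\le2/j$. Let $m^0$ attain $\nu(\tau)$, take $t_0=\tau t_1$, and put
\[
E_n=nh(\hm_n)-t_0p(\hm_n)+t_0\nu(2\tau).
\]
Then $E_{t_1}\le2t_0/j$, and the definition of $\nu(2\tau)$ gives $E_n\ge nh(\hm_n)/2$. By (\ref{past}), $nh-t_0p$ does not increase to first order along the step from $\hm_n$ to $\hm_{n+1}$. Hence
\[
E_{n+1}\le E_n+h(\hm_{n+1})+\frac Cn\le E_n+\frac{2E_{n+1}}{n+1}+\frac Cn .
\]
Summing the increments of $E_n/[n(n-1)]$ gives $E_n\le C(n/t_1)^2(E_{t_1}+1)$. Choose $T=Ct_1\ge t_1$ so that $\|y(0)\|\le T$. For $t\le KT$ we obtain
\[
p(\hm_n)\ge\nu(2\tau)-E_n/t_0\ge p(m^+)-2^j\delta-CK^2(1/j+2^j/t_1).
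\]
Choosing $j$, then $\delta$ and $t_1$, makes this at least $p(m^+)-d/2$. The same construction with $-v$ gives a second run with $p(\hm_n')\le p(m^-)+d/2$, so $\|\hm_n-\hm'_n\|\ge5d$. Finally, $\|m(t)-\hm_n\|\le2t_1/n\le2d$ in both runs when $t\ge T/d$. \hfill$\square$

\step{Proof of Theorem 2(c).} We may assume $\eps$ small. By Kakutani's theorem there is a state $m^\circ$ in the convex hull of the set $\mathcal M$ of minimizers of $H+\eps\ip{m^\circ}{\cdot}$. Take $\theta=-\eps m^\circ$. We have
\[
H_{k-\eps}(m)=[H(m)-\ip\theta m]+\frac\eps2\|m-m^\circ\|^2+{\rm const}.
\]
If $\mathcal M$ has diameter $d_1$, every state within $\eps d^2$ of $\min H_{k-\eps}$ therefore lies within $(d_1^2+2d^2)^{1/2}$ of $m^\circ$. Part (a), applied at $k-\eps$, gives $d_1>2d$. Absorb the field into $H$. Choose $v$ such that $p$ has a unique maximizer $m^+$ and a unique minimizer $m^-$ on $\mathcal M$, with $p(m^+)-p(m^-)\ge2d$. This is possible because uniqueness holds for almost every direction.

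Use (\ref{past}) with $m^0=m^+$, and let $F=\{i:\nabla_iH(m^+)=0\}$. We show by induction that the agents outside $F$ always play $m^+_i=-{\rm sgn}\,\nabla_iH(m^+)$. If they do so before time $t$, then $\Delta=n(\hm_n-m^+)$ is supported on $F$, and on $F$ we have $y=t_0v-(A^TA-k)\Delta$. Since $\ip{y}{s-m^+}\ge0$, each of these steps has increased
\[
\frac12\ip{\Delta}{(A^TA-k)\Delta}-t_0\ip v\Delta=n^2h(\hm_n)+nt_0[p(m^+)-p(\hm_n)]
\]
by at most $C$. Thus $p(\hm_n)\ge p(m^+)-C/t_0$ and $h(\hm_n)\le(C+2t_0)/t_1$. Take $t_0$ large and $t_1\gg t_0$, both depending on the sample. By compactness $\hm_n$ is then as close to $m^+$ as we wish, and (\ref{past}) closes the induction. So one run stays within $d/2$ of $m^+$ for ever. In the same way another stays within $d/2$ of $m^-$. \hfill$\square$

\medskip
To summarize, the line found perturbatively in \cite{hd} is a global threshold for the original binary game. Below it all initial conditions are forgotten, and no hypothesis on the response function is needed to obtain the stationary state. Above it that solution is never realized, and the game can hold a macroscopic memory. Our results do not cover the line itself. We have not shown that memory is permanent at exactly zero field, or that it occurs for initial conditions independent of the strategies. Nor have we proved the absence of aging reported in \cite{hd}.

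\section*{Appendix}

In A2--A6 the $a^\mu_{ig}$ are standard Gaussians, so that $B$ has independent $\mathcal N(0,1/N)$ entries. We return to binary strategies in A7. We use Gaussian concentration, the Marchenko--Pastur law, and Gordon's inequality \cite{gordon} in the following form. If $\mathcal S$ is a set of unit vectors and $g$ is a standard Gaussian vector, then with probability at least $1-e^{-Nt^2/2}$
\begin{equation}\label{gordon}
\inf_{x\in\mathcal S}|Bx|\ge N^{-1/2}\Bigl(\sqrt{P-1}-\E\sup_{x\in\mathcal S}g\cdot x\Bigr)-t .
\end{equation}

\step{A1. The stationary equations.} Put $X=\lambda\sqrt{1+c}$ and $Y=\ophi/X$. The function $\ophi/\lambda=\E Zf(Z/\lambda)$ has derivative $\lambda c'/2$, and $0<-\lambda c'\le2c<1+c$. It follows that
\[
X'>0,\qquad Y'=\frac{c'\,(X-Y)}{2(1+c)},\qquad X'+Y'>0 .
\]
Now $X-Y$ is negative for small $\lambda$, positive for large $\lambda$, and increasing at each of its zeros. So it has a single zero $\lambda_c$, where $X=Y=\sqrt{\alpha_c}$. Equations (\ref{rs}) are equivalent to
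\[
k=(\sqrt\alpha-X)(\sqrt\alpha-Y),\qquad\beta=\sqrt\alpha\,(\sqrt\alpha-Y),
\]
with both brackets positive. If $\alpha>\alpha_c$, the product decreases strictly from $k_c$ to $0$ as $\lambda$ increases from $\lambda_c$. Hence there is exactly one solution with $\lambda>\lambda_c$ when $0<k<k_c$, and $\lambda\to\lambda_c$ as $k\uparrow k_c$. For $k>k_c$ every solution has $\lambda<\lambda_c$. Finally, $\beta-\beta_c$ has the sign of $\lambda-\lambda_c$, where $\beta_c=\sqrt{\alpha k}$.

\step{A2. A volume bound.} We need a version of the Kac--Rice bound that covers approximate solutions, as in \cite{hs}, and allows for corners. We let $P/N$ differ from $\alpha$ by up to $\delta$, and add to $H$ a term $\ip w\cdot$, where $w$ is deterministic and $\|w\|\le C$.

For $\pi\in\{-1,0,1\}^N$ let $F=\{i:\pi_i=0\}$. Given $x\in\R^N$, let $m$ equal $x$ on $F$ and $\pi$ elsewhere. The \emph{cell} of $\pi$ is $\{x:m=f(x)\}$, and the cells tile $\R^N$. Define the affine map
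\[
\Psi_\pi(x,r)=(Am+b-r,\ A^Tr-km+w+x-m).
\]
A \emph{$\delta$-root} is a triple $(\pi,x,r)$ with $x$ in the cell of $\pi$ and $\|\Psi_\pi(x,r)\|\le\delta$. The \emph{type} of a triple is $(Q,R,\varphi)=(\|\tm\|^2,\|r\|^2,|F|/N)$. If $m'$ is $\delta$-stationary for $H+\ip w\cdot$, take $x=m'-\nabla H(m')-w$ and $m=f(x)$. The projection inequality gives $\|m-m'\|^2\le\delta$, so $x$ and $r(m)$ form a $C\sqrt\delta$-root.

Let $L(\varphi)=\varphi\int\log|t-k|\,\mu_\varphi({\rm d}t)$, where $\mu_\varphi$ is the limiting spectral law of $A_F^TA_F$ for $|F|\sim\varphi N$. Let
\[
U_\varphi(\beta)=\alpha\log(\alpha/\beta)+\varphi\log(\beta-k)+\beta-\alpha .
\]
Fix a type with $R>0$ and a number $\hb>k$, and put $\beta=\sqrt{\alpha R/Q}$ and
\begin{eqnarray}
\Sigma=L(\varphi)-U_\varphi(\hb)+\frac\alpha2\Bigl[(\hb/\beta)^2-1-2\log(\hb/\beta)\Bigr],\label{sigma}\\
g=[(\hb-k)m+x-m+w]/\sqrt R .\nonumber
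\end{eqnarray}

\begin{lemma}
Let $\kappa\ge0$ and $\eps>0$. Let $\mathcal B$ be a set of mass at most $e^{-\kappa N}$ under $\mathcal N(0,1)^{\otimes N}\otimes\mathcal N(0,R/\alpha)^{\otimes P}$. For triples of nearby type, let $\mathcal E(\pi,x,r)$ be an event independent of $(B\tm,B^Tr)$, with probability at most $e^{-\kappa N}$ unless $(g,r)\in\mathcal B$. Consider the event that some $\delta$-root has its type within $\delta$ of the given one, and that $\mathcal E(\pi,\cdot,\cdot)$ holds throughout the ball of radius $\eps$ around this root. For small $\delta$ and large $N$, uniformly in $w$, its probability is at most $e^{N(\Sigma-\kappa/2+\eps)}+2e^{-N}$.
\end{lemma}

\noindent\textit{Proof.} Let $p_\sigma$ be the density of $\mathcal N(0,\sigma^2)^{\otimes(N+P)}$. Here $o(1)$ refers to the limits $N\to\infty$, $\delta\to0$, $\sigma\to0$, in this order.

Let $M$ be the linear part of $\Psi_\pi$. Eliminating $r$ and $x_{F^c}$ gives $M=M_1M_0M_2$, where $M_0={\rm diag}(A_F^TA_F-k,\mathsf I)$ and $M_1,M_2$ have determinant $\pm1$ and bounded inverses. Hence $\det(M^TM+\sigma)\le\det(M_0^2+C\sigma)$. The logarithm of the right-hand side is $C_\sigma\sqrt N$-Lipschitz in $A$ for the Frobenius norm. Its deviations of order $N$ therefore have probability exponentially small in $N^2$. So, outside an event of probability $e^{-N}$ and for all relevant $\pi$ at once,
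\[
\det(M^TM+\sigma)^{1/2}\le D=e^{N[L(\varphi)+o(1)]},
\]
with $D$ deterministic. Let $\mathcal R_\pi$ be the set of $(x,r)$ such that $\|x\|\le C$, $x$ is within $C\sqrt\sigma$ of the cell, and the type is within $C\sqrt\sigma$ of the given one. Define
\[
\mathcal Z=D\sum_\pi\int_{\mathcal R_\pi}1_{\mathcal E(\pi,x,r)}\,p_\sigma(\Psi_\pi(x,r))\,{\rm d}x\,{\rm d}r .
\]

Suppose that there is a root as in the statement, with $\Psi_\pi=e$ and $\|e\|\le\delta\le\sigma^2$. A centred Gaussian vector $\zeta$ with covariance $\sigma^2(M^TM+\sigma)^{-1}$ has density at most $Dp_\sigma(M\zeta)$. It satisfies $\|\zeta\|\le C\sqrt\sigma$ with probability at least $1/2$. Also
\[
p_\sigma(e+M\zeta)+p_\sigma(e-M\zeta)\ge2e^{-\sigma^2N/2}p_\sigma(M\zeta).
\]
Integrating over the ball of radius $C\sqrt\sigma$ around the root gives $\mathcal Z\ge e^{-\sigma^2N/2}/2$. By Markov's inequality it remains to bound $\E\mathcal Z$.

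By independence, $\Pr(\mathcal E)$ factors out of the mean of the integrand. The remaining factor $\E p_\sigma(\Psi_\pi)$ is the density at $v=(r,\hb m-\sqrt R\,g)$ of a centred Gaussian vector with covariance
\[
V=\left(\begin{array}{cc}\|\tm\|^2\mathsf I&rm^T/N\\ mr^T/N&\|r\|^2\mathsf I\end{array}\right)+\sigma^2\mathsf I .
\]
As $\|m\|^2/\|\tm\|^2\le1/2+o(1)$, we have $\det V\ge Q^PR^Ne^{o(1)N}$. Use $\ip v{V^{-1}v}\ge2\ip av-\ip a{Va}$ with $a=(\hb r/R,-g/\sqrt R)$. The terms in $\ip gm$ cancel, leaving
\[
\ip v{V^{-1}v}\ge2\hb-Q\hb^2/R+\|g\|^2+o(1).
\]
Next, ${\rm d}x=R^{N/2}(\hb-k)^{-|F|}{\rm d}g$. On $\mathcal R_\pi$ the $\mathcal N(0,R/\alpha)^{\otimes P}$ density of $r$ is $(2\pi eR/\alpha)^{-P/2}e^{o(1)N}$. Collecting the factors gives
\[
\E\mathcal Z\le e^{N[\Sigma+o(1)]}\,\E\bigl[n(g)(1_{\mathcal B}+e^{-\kappa N})\bigr],
\]
where $(g,r)$ now has the Gaussian law in the statement. Here $n(g)$ counts the $\pi$ for which $g$ is within $C\sqrt\sigma$ of the image of the cell. This image is a box $\prod_iI_i(\pi_i)$, and the three intervals $I_i(\cdot)$ tile the line. Therefore
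\[
n(g)\le e^{C\sqrt\sigma N}\prod_i\sum_{\pi_i}\exp\bigl[-{\rm dist}(g_i,I_i(\pi_i))^2/\sqrt\sigma\bigr].
\]
Each factor has second moment $1+O(\sigma^{1/4})$. So $\E n(g)^2\le e^{o(1)N}$, and the Cauchy--Schwarz inequality finishes the proof. \hfill$\square$

\step{A3. The sign of $\Sigma$.} Let $k<\alpha$. The function $\psi$ increases on $(k,\beta_c]$ and decreases afterwards. Its maximum is $\varphi_c=(\sqrt\alpha-\sqrt k)^2$, and
\[
U_\varphi'(\beta)=\frac{\varphi-\psi(\beta)}{\beta-k}.
\]
The Marchenko--Pastur equation says that $\int(t-z)^{-1}\mu_\varphi({\rm d}t)=1/(\beta_*-z)$, where $\beta_*$ is the root of
\[
\beta_*^2-(\alpha+z-\varphi)\beta_*+\alpha z=0
\]
that tends to $\alpha$ as $z\to\infty$. This is the equation $U'_\varphi(\beta_*)=0$ with $z$ in place of $k$. Differentiating in $z$ and comparing at $z\to-\infty$ gives $L(\varphi)={\rm Re}\,U_\varphi(\beta_*)$ at $z=k$. Consequently $L'(\varphi)=\log|\beta_*-k|$.

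For $\varphi\le\varphi_c$, $\beta_*$ is the larger real root, so
\begin{equation}\label{Lmin}
L(\varphi)=\min_{\beta\ge\beta_c}U_\varphi(\beta),
\end{equation}
with the minimum attained only where $\psi(\beta)=\varphi$. For $\varphi>\varphi_c$ the roots are complex conjugate, unless $k$ lies between the atom of $\mu_\varphi$ at zero and its bulk. In that case both are negative, and $\beta_*$ is the one nearer to zero, since it vanishes as $z\to0$. The two values of $\beta_*-k$ have product $k\varphi$, so in either case $L'\le\frac12\log(k\varphi)$. Integrating from $\varphi_c$,
\begin{equation}\label{Lup}
L(\varphi)\le\frac\alpha2\log\frac\alpha k+\frac\varphi2\log(k\varphi)+\frac{k-\alpha-\varphi}2\qquad(\varphi\ge\varphi_c).
\end{equation}
We draw two conclusions.

(i) \emph{If $\beta>\beta_c$, the choice $\hb=\max\{\beta,k+\sqrt{k\varphi}\}$ gives $\Sigma<0$ unless $\varphi=\psi(\beta)$. In that case $\hb=\beta$ and $\Sigma=0$.} For $\varphi\le\varphi_c$ this is (\ref{Lmin}). For $\varphi>\varphi_c$ put $\beta_1=k+\sqrt{k\varphi}>\beta_c$. Inserting (\ref{Lup}) in (\ref{sigma}) at $\beta=\beta_c$, $\hb=\beta_1$ gives
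\[
\Sigma\le\frac{k-\varphi}2-\beta_1+\frac{\beta_1^2}{2k}=0 .
\]
As $\beta$ increases from $\beta_c$, $\Sigma$ decreases strictly. Up to $\beta_1$ this is because the square bracket in (\ref{sigma}) decreases. Beyond $\beta_1$ it is because $U'_\varphi>0$.

(ii) \emph{If $k<\beta<\beta_c$ and $\varphi=\psi(\beta)$, the choice $\hb=\beta$ gives $\Sigma<0$.} Indeed $U_\varphi$ decreases strictly between $\beta$ and the larger root $\beta_*$.

\step{A4. The law of the stationary states.}

\begin{lemma}
Given $\eps>0$ there is $\delta>0$ with the following property. For large $N$, $|P/N-\alpha|\le\delta$ and each $w$, with probability at least $1-e^{-\delta N}$:

(a) if $k<k_c$, every $\delta$-stationary state of $H+\ip w\cdot$ has $\ip wm\le\eps$, and is $\eps$-regular if $w=0$;

(b) if $k>k_c$, no state is $\delta$-regular for a given solution of (\ref{rs}).
\end{lemma}

\noindent\textit{Proof.} (a) For $|m_i|\le1$ we have $g_im_i\le\lambda_cf(g_i/\lambda_c)m_i+(|g_i|-\lambda_c)_+$. The MO condition gives $\E(|Z|-\lambda_c)_+=\ophi/\lambda_c-\lambda_cc_c=\lambda_c$. Hence, for a standard Gaussian vector $g$ and uniformly in $m$,
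\[
\ip gm\le\lambda_c(\sqrt{c_c}\,\|m\|+1)+o(1)\le\sqrt{\alpha_c}\,\|\tm\|+o(1).
\]
Apply (\ref{gordon}) to the vectors $\tm/|\tm|$. Except with exponentially small probability, all states have $\|r\|/\|\tm\|\ge\sqrt\alpha-\sqrt{\alpha_c}-t$, which exceeds $\sqrt k$ for small $t$. So the types of roots lie in a compact set on which $\beta>\beta_c$, and it is enough to treat a neighbourhood of each type.

Types with $\varphi\ne\psi(\beta)$ are excluded by A3(i) and Lemma 1 with $\kappa=0$. For the others $\Sigma=0$, and at a root
\[
m=f\bigl((\sqrt R\,g-w)/(\beta-k)\bigr).
\]
For Gaussian $g$, the product of this vector with $w$ has non-positive mean, because $f$ is odd and increasing. Let $\mathcal B$ be the set where this product exceeds $\eps'$, or where the empirical law of $g$ or of $r$ is more than $\eps'$ from its Gaussian limit in $W_2$. By concentration $\mathcal B$ has exponentially small mass. Lemma 1 with $\mathcal E=\{(g,r)\in\mathcal B\}$ shows that every root of nearby type is close to the complement of $\mathcal B$. This proves the bound on $\ip wm$.

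If $w=0$, put $\lambda=(\beta-k)/\sqrt R$. Then $m=f(g/\lambda)$ and $x-m=\sqrt R\,(g-\lambda m)$. For small $\eps'$ no root remains unless $Q=1+c(\lambda)$ and $\varphi=\ophi(\lambda)$. These relations and $\varphi=\psi(\beta)$ are (\ref{rs}), with $\beta>\beta_c$. By A1 the type is the predicted one, and regularity follows.

(b) A $\delta$-regular state is $C\sqrt\delta$-stationary, because $\Gamma=\|u\|_1-\ip um$ with $u=-\nabla H(m)$. It yields a root with type close to $(1+c,R,\ophi)$, as the limiting law of $x_i$ has no atoms. By A1, $k<\beta<\beta_c$. So A3(ii) and Lemma 1 apply. \hfill$\square$

\step{A5. Uniqueness below the line.} We show that for $k<k_c$ and every $\eps>0$ there is $\delta>0$ such that whp $G_\delta$ has diameter at most $3\eps$.

The predicted type has $\ophi<\varphi_c$, so $3\tau:=\sqrt\alpha-\sqrt{\ophi}-\sqrt k$ is positive. Let $\Pi_u$ be the projection orthogonal to $u$. Let $\mathcal E(\pi,x,r)$ be the event that, for some $F'\supset F$ with $|F'\setminus F|\le\rho N$, the restriction of $\Pi_rB$ to $\Pi_{\tm}\R^{F'}$ has a singular value below $\sqrt k+2\tau$. This event is independent of $(B\tm,B^Tr)$. For small $\rho$ it is exponentially unlikely, by (\ref{gordon}) and a union bound over $F'$. Fix such a $\rho\ll\tau$. By Lemma 1, whp no root with small $\delta$ admits a vector $v\ne0$, supported on such an $F'$, with
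\begin{equation}\label{soft}
|\ip vm|\le\rho\|v\|,\qquad\|Av\|\le(\sqrt k+\tau)\|v\| .
\end{equation}

Now take $\eps\ll\rho$ and $\delta_1\ll\eps$. Suppose that two $\delta_1$-stationary states have distance in $[\eps,2\eps]$. Let $x,x'$ be their roots and $v=f(x')-f(x)$. Then $\|x-x'\|\le C\eps$. Outside $F$, $v_i\ne0$ only if $x_i$ and $x_i'$ are separated by $1$ or $-1$. By regularity this happens for at most $C\sqrt\eps N\le\rho N$ indices. Regularity also makes the two norms almost equal, so $\ip vm$ is close to $-\|v\|^2/2$. This gives the first inequality in (\ref{soft}). Since $x-f(x)$ and $f(x)$ are both non-decreasing in $x$, subtracting the two root equations gives $\|Av\|^2\le k\|v\|^2+C\sqrt{\delta_1}$. This gives the second inequality, a contradiction.

Choose $\delta$ so small that $G_\delta$ consists of $\delta_1$-stationary states and so that the map $\mathcal T(m)=f(m-\nabla H(m)/C)$ moves them by less than $\eps$. For large $C$ this continuous map lowers $H$ by at least $\Gamma(m)^2/(8C)$. By Lemma 2, all states with small enough $\Gamma$ have nearly the same energy, and so lie in $G_\delta$. Hence some iterate $\mathcal T^n$ maps the whole cube into $G_\delta$. The image is connected and contains no distance in $[\eps,2\eps]$, so its diameter is less than $\eps$. The orbit of any $m\in G_\delta$ stays in $G_\delta$ with steps shorter than $\eps$, so $\|\mathcal T^nm-m\|<\eps$ for the same reason. The claim follows.

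\step{A6. Non-uniqueness above the line.} Let $k>k_c$. We first show that for some $c_1>0$, locally uniform in $k$, whp
\begin{equation}\label{apriori}
\|m\|^2\ge c_c+c_1,\qquad\|r(m)\|\ge c_1\qquad\mbox{for all }m\in G_{c_1}.
\end{equation}

For any $\eps>0$, whp some state $m^c$ is within $\eps$ of $\min H_{k_c}$ and has empirical law within $\eps$ of that of $f(Z/\lambda_c)$. If $\alpha>\alpha_c$, apply Lemma 2 slightly below $k_c$. Otherwise $k_c=0$; add rows until $P/N$ slightly exceeds $\alpha_c$, and apply Lemma 2 below the new threshold, where $R$ is small. Let $v_i=m^c_i$ if $|m^c_i|\le1/2$, and $v_i=0$ otherwise. Then $\ip v{m^c}\ge c_2>0$, and $m^c\pm tv$ are states for $0\le t\le1$. Adding their energies gives $H_{k_c}(m^c+tv)\le\min H_{k_c}+2\eps+Ct^2$. Since $H_k=H_{k_c}-\frac12(k-k_c)\|\cdot\|^2$, comparison with $m^c+tv$ shows that every $m\in G_\delta$ has
\[
\|m\|^2\ge c_c+2c_2t-C(\eps+\delta+t^2).
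\]
Small $t$, and then small $\eps$ and $\delta$, give the first bound.

For the second, take $s={\rm sgn}\,m$ in the definition of $\Gamma$. This gives
\[
\Gamma(m)\ge\frac kN\sum_i|m_i|(1-|m_i|)-C\|r\| .
\]
If $\Gamma$ and $\|r\|$ are both small, $m$ is therefore close to $\{-1,0,1\}^N$. Each point of this set has $\|r\|\le\eps$ with probability at most $(C\eps)^P$, and a union bound proves (\ref{apriori}).

Now suppose that for some $\delta\le c_1$, along a subsequence, $G_\delta$ has diameter less than $d$ with probability bounded away from zero. We derive a contradiction when $d$ is small in terms of $c_1$ and $C$. Renaming $d$, this proves Theorem 2(a) for Gaussian strategies. A change of $B$ by $\delta/C$ in Frobenius norm changes $H$ by at most $\delta/4$. So by Gaussian isoperimetry, $G_{\delta/2}$ has diameter less than $d$ whp along the subsequence.

Let $m$ be the ground state, with ties broken by an independent isotropic random linear form, and let $r=r(m)$. Put $l=\lfloor\sqrt N\rfloor$. Delete $l$ agents or $l$ patterns, and call the resulting energy, ground state and bids $H^-$, $m^-$ and $r^-$. The states within $\delta/4$ of $\min H^-$ also have diameter less than $d$ whp. For agents this holds because $H$ changes uniformly by $o(1)$. For patterns it holds because $H^-\le H$, while $H-H^-=o(1)$ at any state chosen independently of the deleted rows. Likewise $\|m-m^-\|\le d+o(1)$. All estimates below hold whp.

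\emph{Deleting a set $S$ of agents.} Fix $m_S=s$ and minimize $NH$ over the other agents. The result can be written
\[
r^-\cdot A_Ss+D(A_Ss)-k|s|^2/2 ,
\]
where the function $D$ does not depend on $A_S$. On the ball $|\zeta|\le C\sqrt l$, $D(\zeta)$ is $Cd\sqrt N$-Lipschitz, because all the minimizers involved are within $d$ of $m^-$. Extend it to $\R^P$ with the same constant.

We use Schechtman's argument \cite{sch}. If $|s|=|s'|$, then $A_S(s+s')$ and $A_S(s-s')$ are independent. Conditionally on the first, $D(A_Ss)-D(A_Ss')$ is symmetric, and hence sub-Gaussian with parameter $Cd|s-s'|$. By Dudley's chaining bound, $D(A_Ss)$ varies by at most $Cdl$ on a given sphere of radius at most $\sqrt l$, except with probability $2e^{-l}$. A grid of $N^2$ radii makes this uniform.

So $m_S$ maximizes $z\cdot s$, up to $Cdl$, among points of $[-1,1]^S$ with the same norm. Here $z=-A_S^Tr^-/\|r^-\|$ is a standard Gaussian vector, and we have used (\ref{apriori}). Choose $\lambda\ge0$ such that $s^*=f(z/\lambda)$ has the norm of $m_S$, with $f(z/0)={\rm sgn}\,z$. For $s$ in the cube with $|s|=|s^*|$,
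\[
\fl z\cdot(s^*-s)=\frac\lambda2|s-s^*|^2+\sum_i(|z_i|-\lambda)_+|s_i-s_i^*|\ge\frac12\sum_i|z_i|(s_i-s_i^*)^2 .
\]
Treating the indices with $|z_i|\le\sqrt d$ separately, we get
\begin{equation}\label{col}
|m_S-f(z/\lambda)|^2\le C\sqrt d\;l .
\end{equation}
By exchangeability and the law of large numbers, $c(\lambda)=\|m\|^2+o(1)$. By (\ref{apriori}), $\lambda\le\lambda_1$ for a constant $\lambda_1<\lambda_c$.

\emph{Deleting a set $I$ of patterns.} The vector $z=B_I\tm^-$ is Gaussian with variance $\|\tm^-\|^2$ per entry. We have $r_I=z+v$, where $v=A_I(m-m^-)$. From $H(m)\le H(m^-)$ we get $|v|\le2|z|$, and $m$ belongs to one of the sets
\[
K_j=\{m':NH^-(m')\le NH^-(m^-)+jdl\},\qquad j\le C/d .
\]
Take the least such $j$. The distance from a point $u\in\R^I$ to $A_I(K_j-m^-)$ is $1$-Lipschitz in $u$ and $d$-Lipschitz in $\sqrt NA_I$. Its law depends only on $|u|$. Concentration and a net of mesh $\sqrt{dl}$ show that it is a function of $|u|$ up to an error $C\sqrt{dl}$, uniformly in $j$ and in $|u|\le C\sqrt l$.

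This distance vanishes at $v$. So some $m'\in K_j$ has $A_I(m'-m^-)$ within $C\sqrt{dl}$ of $v'=-|v|z/|z|$. The inequality $H(m)\le H(m')$ now gives $z\cdot v\le-|z||v|+C\sqrt d\,l$, whence $|v-v'|^2\le C\sqrt d\,l$. Thus
\begin{equation}\label{row}
{\rm dist}(r_I,\R z)^2\le C\sqrt d\;l .
\end{equation}

\emph{Two copies.} Keep $A$ and replace $b$ by $b\cos\vartheta+b'\sin\vartheta$, where $b'$ is an independent copy. Let $m^\vartheta,r^\vartheta$ be the resulting ground state and bids, and $q(\vartheta)$ the cosine of the angle between $r^0$ and $r^\vartheta$. Write $o_d$ for errors that vanish as $N\to\infty$ and then $d\to0$.

The law of $(r^0,r^\vartheta)$ is rotation invariant, so their norms and angle can be read off the block $I$. The two vectors $z$ in (\ref{row}) have covariance $\cos\vartheta+\ip{m^0}{m^\vartheta}+O(d)$ per entry. Hence, using (\ref{apriori}),
\[
q\le\frac{1+|\ip{m^0}{m^\vartheta}|}{\|\tm^0\|\,\|\tm^\vartheta\|}+o_d .
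\]
Similarly, exchangeability, (\ref{col}) and the uniform law of large numbers give
\[
\ip{m^0}{m^\vartheta}=\E f(Z/\lambda)f(Z'/\lambda')+o_d .
\]
Here $Z,Z'$ are standard Gaussians with correlation $q$, and $\lambda,\lambda'\le\lambda_1$ belong to the two copies. For $q\ge0$, the Hermite expansion and the Cauchy--Schwarz inequality turn these two relations into
\begin{equation}\label{map}
q\le\max_{\lambda\le\lambda_1}\Phi_\lambda(q)+o_d,\qquad
\Phi_\lambda(q)=\frac{1+\E f(Z/\lambda)f(Z'/\lambda)}{1+c(\lambda)} .
\end{equation}
This is the analogue of Bolthausen's overlap map \cite{bolt}. It is convex on $[0,1]$, with $\Phi_\lambda(1)=1$ and
\[
\Phi_\lambda'(1)=\frac{\ophi}{\lambda^2(1+c)}>1\qquad(\lambda<\lambda_c),
\]
the slope being infinite at $\lambda=0$. By convexity and compactness there is an interval $[q_1,q_2]\subset(0,1)$ on which $\Phi_\lambda(q)-q$ is negative and bounded away from zero, for all $\lambda\le\lambda_1$. For small $d$, (\ref{map}) excludes $q(\vartheta)$ from this interval.

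Let $\vartheta$ run over a finite grid in $[0,\pi]$, with mesh much smaller than $\delta$ and $d$. Consecutive ground states are within $d$ of each other, so $q$ moves in steps of at most $Cd$. It starts at $1$. It ends below $-1+Cd$, because $-m^0$ is a ground state for $\vartheta=\pi$. So it visits $[q_1,q_2]$, which is the desired contradiction.

\step{A7. Binary strategies.} We use Lindeberg's replacement method \cite{chat} in multiplicative form; see \cite{kim} for a similar principle. Write $\Pr_{\rm G}$ for the Gaussian model.

\begin{lemma}
Let $W=\min_x\max_y[N^{-3/2}\sum_{i,g,\mu}a^\mu_{ig}\gamma^\mu_{ig}(x,y)+\gamma_0(x,y)]$, where $x$ and $y$ range over at most $e^{CN}$ values and $|\gamma^\mu_{ig}|\le C$. For every half-line $\mathcal I$ and every $\eps>0$,
\[
\Pr(W\in\mathcal I)\le e^{o(N)}\bigl[{\textstyle\Pr_{\rm G}}({\rm dist}(W,\mathcal I)\le\eps)+e^{-N}\bigr].
\]
\end{lemma}

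\noindent\textit{Proof.} Take $\mathcal I=(-\infty,a]$; the other case is symmetric. Replace the minimum and maximum by log-sum-exp at an inverse temperature proportional to $N$. This gives a smooth $W'$ with $|W'-W|\le\eps/4$. The $j$th derivative of $NW'$ in any one entry is $O(N^{-j/2})$, for $j=1,2,3$. Put
\[
\Theta=\bigl(1+\exp[2N(W'-a-\eps/4)/\eps]\bigr)^{-1}.
\]
Then $\Theta\ge1/2$ if $W\le a$, and $\Theta\le e^{-N}$ if $W>a+\eps$. The same derivatives of $\Theta$ are bounded by $CN^{-j/2}\Theta$. By Taylor's formula, replacing one sign by a Gaussian multiplies $\E\Theta$ by $1+O(N^{-3/2})$. There are $O(N^2)$ entries. \hfill$\square$

\medskip
Below, $x$ and $y$ range over bounded sets in dimension $O(N)$, and the objectives are Lipschitz when $\|B\|_{\rm op}\le C$. Passing to fine nets therefore makes the lemma applicable. The real difficulty is that the coefficients must be bounded. This fails for states with a few bids $r_\mu$ of order $\sqrt N$, which we have to exclude separately.

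\emph{States with bounded bids.} We claim that Lemma 2 holds in the binary game for the states with $\max_\mu|r_\mu|\le\Lambda$, with a $\delta$ that does not depend on $\Lambda$. Consider the triples $(m,u,r)$, with $\|u\|\le C$ and $\max_\mu|r_\mu|\le\Lambda$, that would violate the conclusion if $r$ were the vector of bids and $-u$ the gradient. Minimize over these triples
\[
\|Am+b-r\|_1+\|A^Tr-km+w+u\|_1 .
\]
The minimum $W$ has the form in Lemma 3, and a violation means $W=0$.

Suppose that $W\le\eps'$ in the Gaussian game. Delete the rows where $|(Am+b-r)_\mu|>\sqrt{\eps'}$; there are at most $\sqrt{\eps'}N$ of them. In the reduced game the bids of $m$ are within $\sqrt{\eps'}$ of $r$, entry by entry. Its gradient is within $C(\Lambda+1)\eps'^{1/4}$ of $-u$ in $\|\cdot\|_1$. So Lemma 2, with slightly relaxed constants, fails for the reduced game. The choice of the deleted rows has entropy per agent tending to zero with $\eps'$. Taking $\eps'$ small in terms of $\Lambda$ proves the claim.

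\emph{Large bids.} Let $k<k_c$, let $m$ be $\delta$-stationary in the binary game, and put $I=\{\mu:|r_\mu|>\Lambda\}$. Then $|I|\le CN/\Lambda^2$. Round $r_I$ to an integer vector $\widehat r$, with error at most $C/\Lambda$ in $\|\cdot\|$. Since $\|\widehat r\|_1\le C/\Lambda$, there are at most $e^{\iota N}$ possible pairs $(I,\widehat r)$, where $\iota\to0$ as $\Lambda\to\infty$.

For each pair, $w=A_I^T\widehat r$ is independent of the rows outside $I$. In the game formed by those rows, with the added term $\ip w\cdot$, the state $m$ has bounded bids and is $(\delta+C/\Lambda)$-stationary. The claim and a union bound give $\ip wm\le\eps$, for large $\Lambda$ and small $\delta$. Consequently
\[
\|r_I\|^2=\ip{A_I^Tr_I}{m}+\ip{r_I}{b_I}\le\eps+C/\Lambda+C\|b_I\| .
\]
The last term is whp small for large $\Lambda$, uniformly in $I$, since the $b_\mu$ are independent with bounded fourth moments. So the large bids are negligible. It follows that $m$ is almost stationary in the game without the rows $I$ and with $w=0$. By the claim and another union bound it is regular there, and hence in the full game. This proves the regularity in Theorem 1(a).

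For Theorem 2(d), the $W_2$ condition in the definition of regularity already makes $\|r_I\|$ small. The claim then applies directly to the game without the rows $I$.

\emph{Distances.} For $0\le d\le2$ let
\[
\mathcal H_d=\min\{H(m)+H(m'):\|m-m'\|\ge d\}.
\]
Define $\mathcal H_d^\Lambda$ in the same way, with each $r_\mu^2/2$ replaced by $\ell(r_\mu)=\max_{|p|\le\Lambda}(pr_\mu-p^2/2)$, where $\Lambda\ge1$. In the Gaussian model $\mathcal H_d^\Lambda$ is exponentially concentrated around its mean. By Lemma 3 it is concentrated around the same value in the binary model.

Let $r_\mu,r'_\mu$ be the bids at a minimizing pair for $\mathcal H^\Lambda_d$. Let $z,z'$ be the bids in row $\mu$ at a minimizing pair computed without that row. Optimality gives $\ell(r_\mu)+\ell(r'_\mu)\le\ell(z)+\ell(z')$, so $|r_\mu|,|r_\mu'|\le1+z^2+z'^2$. As $z$ and $z'$ are sub-Gaussian, these bids have fourth moments bounded uniformly in $\Lambda$. Hence $0\le\mathcal H_d-\mathcal H_d^\Lambda$ and $\E(\mathcal H_d-\mathcal H_d^\Lambda)\le C/\Lambda^2$ in both models. The binary and Gaussian values of $\mathcal H_d$ therefore differ by $o(1)$ in probability.

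Now $\mathcal H_d-\mathcal H_0\le\delta$ implies that $G_\delta$ has diameter at least $d$, and this in turn implies $\mathcal H_d-\mathcal H_0\le2\delta$. So the conclusions of A5 and A6 hold for binary strategies. The second is Theorem 2(a). Below the line, states with small $\Gamma$ are regular, as is $m^*$, so their energy is close to $\min H$. By the first conclusion they are close to $m^*$. This completes the proof of Theorem 1(a).

\end{document}
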